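# SURVIVING VERSUS OPTIMISING UNDER MATÉRN STOPPING CONSTRAINTS: HOW PROCESS NOISE SETS THE PRICE IN ABORTED RUNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-stage Bayesian optimisation with unknown stopping constraints, a violated constraint aborts the run. We determine how many aborts are unavoidable, up to a factor $\log^2(1/\xi)$, when every state has an action of small feasibility margin $\xi$. Transitions and constraints lie in a Matérn-$\nu$ RKHS ball, and constraint values are observed exactly. The horizon is fixed and at least two, and states and actions lie in cubes of fixed dimensions $d_s$ and $d_a$, with $d=d_s+d_a$.

Merely keeping runs alive costs $\xi^{-\max\{d_a/\nu,\;2d/(2\nu+d_s)\}}$ aborts. This is polynomially below the noise-free kernel rate $\xi^{-d/\nu}$, and the exponent stays bounded as $d_s$ grows.

We then find the minimax abort count of learners that come within $\varepsilon$ per run of the best policy of margin $\xi$, jointly in $\xi$, $\varepsilon$ and a lower bound $\sigma$ on the Gaussian process noise. This result assumes reflected states, small $\varepsilon$, a polynomially large budget, and enough stages to steer the state. For fixed $\varepsilon$ and $d_a\le2\nu$, optimising has the same exponent as surviving when $\sigma\ge\xi^{2/(2\nu+d)}$, and the full exponent $d/\nu$ when $\sigma\le\xi^{1/\nu}$.

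## 1 Introduction

Anonymous (2026) studies multi-stage processes in which an unknown constraint can stop a run and hide everything downstream. Their algorithm, FI-O-VI, plans optimistically with a feasibility threshold. If every reachable state has an action of margin $\xi$ and the threshold is $\xi$, their Theorem 1 bounds the aborts in $T$ runs by $O(\gamma_T/\xi^2)$, where $\gamma_T$ is the maximal information gain. For Matérn kernels this grows polynomially in $T$. Sharper bounds on noise-free posterior variances (Iwazaki, 2025) lead instead to about $\xi^{-d/\nu}$ aborts. That is the number of evaluations needed to find a bump of height $\xi$ hidden in $d$ dimensions (Bull, 2011), so it looks like the final answer.

Two features of a multi-stage process suggest otherwise. First, to force many aborts, a constraint must hide the feasible actions of many states, and all these hiding places draw on one norm budget. Second, process noise prevents even the best policy from exploiting a very small set of states. Against this, earlier stages can steer the state, so any region may turn out to matter. We therefore ask: **how many aborts does it take to survive, how many more to optimise, and how does the process noise change the answer?**

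**Contributions** We work in the setting of Section 2, with fixed horizon and dimensions. Related work is discussed in Appendix A.

- We give a deterministic survival rule that needs neither the margin nor the norm bound. Its abort bound holds on every trajectory and is optimal up to logarithms, even among randomised learners (Theorem 1).
- We give a learner that samples a few states in each noise-sized region to choose how finely to model that region. Under the conditions listed in the abstract, it is minimax optimal up to logarithms in margin, accuracy and noise level at once (Theorem 2).
- At fixed accuracy, we show that the resulting exponents remain tight for ordinary regret under both feasibility assumptions of Anonymous (2026) (Corollary 3).

## 2 Problem Setting, Regularity and Feasibility Assumptions

### 2.1 Problem Setting

Let $\mathcal S=[-\frac12,\frac12]^{d_s}$ and $\mathcal A=[-\frac12,\frac12]^{d_a}$, with $d_s,d_a\ge1$ and $d=d_s+d_a$. A run starts at a fixed $s_0$ and has stages $h=0,\dots,H-1$, where $H\ge2$.

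At stage $h$ the learner chooses $a_h$ and observes $g_{h,j}(s_h,a_h)$ exactly for $j=1,\dots,m_h$. Here $0\le m_h\le m$ for a fixed $m\ge1$. The *margin* of the action is the least of these values. If it is negative, the run aborts with reward zero and the transition is not observed. Otherwise the learner observes

$$y_{h+1}=f_h(s_h,a_h)+\zeta_h,\qquad \zeta_h\sim\mathcal N(0,\sigma_h^2I),$$

and the next state is $s_{h+1}=\Pi(y_{h+1})$. The map $\Pi$ folds each coordinate into $[-\frac12,\frac12]$ by repeated reflection. A completed run earns $\mathcal J(s_H)$, where $\mathcal J:\mathcal S\to[0,1]$ is measurable. The learner knows $\mathcal J$, the $\sigma_h$ and the budget $T$. We write $r^t$ for the reward of run $t$ and $A_T$ for the number of aborts.

Anonymous (2026) starts from unbounded states and suggests projecting onto a bounded region. We use reflection because it puts no probability mass on the boundary.

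### 2.2 Regularity and Feasibility Assumptions

**Regularity Assumptions** Every $g_{h,j}$ and every coordinate of $f_h$ has norm at most $B$ in the RKHS of a Matérn-$\nu$ kernel on $\mathcal S\times\mathcal A$, with $\nu>0$. Positive constants, including $c$, $C$, $\xi_0$ and $\varepsilon_0$, depend only on the kernel, $B$, $d_s$, $d_a$, $H$ and $m$. We write $\asymp$ for equality up to such constants.

**Feasibility Assumptions** We use the two assumptions of Anonymous (2026) with a common margin.

**Assumption 1 (No dead ends).** An action of margin at least $\xi$ exists at $s_0$ in stage 0, and at every state in each later stage.

**Assumption 2 (Interior optimum).** Some optimal policy almost surely takes only actions of margin at least $\xi$.

Let $v_\xi$ be the supremum of the expected reward over policies that take only actions of margin at least $\xi$. Define

$$R_T^\xi=\sum_{t=1}^T(v_\xi-r^t).$$

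Under Assumption 2 this is the ordinary value regret.

**Definition 1 (Minimax abort count).** Let $\mathcal P(\xi,\sigma)$ consist of the instances that satisfy the regularity assumptions and Assumption 1, with all $\sigma_h\in[\sigma,1]$. Set

$$\mathsf A_T(\xi,\sigma,\varepsilon)=\inf\ \sup_{\mathcal P(\xi,\sigma)}\mathbb EA_T .$$

The infimum is over possibly randomised learners with $\mathbb ER_T^\xi\le\varepsilon T$ throughout $\mathcal P(\xi,\sigma)$. Define $\mathsf A_T^{\rm int}$ in the same way for the subclass that also satisfies Assumption 2.

Throughout,

$$D=2\nu+d_s,\qquad \theta=\max\Big\{\frac{d_a}{\nu},\frac{2d}{D}\Big\},\qquad u=\varepsilon\sigma^{d_s},\qquad w_\rho=(\varepsilon\rho^{d_s}\xi^2)^{1/D}.$$

Up to a constant, a set of states needs volume at least $u$ to be visited with probability $\varepsilon$ after stage 0.

## 3 Methodology

Each constrained stage keeps its own copy of the structures below, so we omit $h$. For $w\in\{1,\frac12,\frac14,\dots\}$, partition $\mathcal S$ into dyadic cubes of side $w$. The product of such a cube with $\mathcal A$ is a *column of width $w$*. It consists of $w^{-d_a}$ dyadic cubes, called *cells*.

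### 3.1 Surviving with Local Thresholds

In a cell of width $w$, let $\varphi(z)\in[-1,1]^p$ list the monomials of degree less than $\nu+d/2$ in each coordinate, after rescaling the cell to the unit cube. The cell stores a basis $v_1,\dots,v_p$ of $\mathbb R^p$, labels $y_{k,j}$, and a threshold $\tau$. Initially $v_k=w^{D/2}e_k$, $y_{k,j}=0$ and $\tau=w^{D/2}$.

Write $\varphi(z)=\sum_k\lambda_kv_k$, and call $z$ *new* if some $|\lambda_k|>2$. The cell *admits* $z$ if $z$ is new, or if

$$\hat g_j(z):=\sum_k\lambda_ky_{k,j}\ge\tau\quad\text{for every }j.$$

The cell is updated only when a point played on its admission aborts. If that point was new, $\varphi(z)$ and the observed values replace a basis vector with $|\lambda_k|>2$ and its labels. Otherwise $\tau$ doubles.

**Survival rule.** At state $s$, find the largest width at which some cell admits a point $(s,a)$, and play that action.

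### 3.2 Scouting for the Right Resolution

Suppose $u>\xi^{d_s/\nu}$. Partition $\mathcal S$ into dyadic *blocks* of side $\sigma'\in(\sigma/2,\sigma]$. Let $w_\star$ be the largest dyadic width at most $c_1w_\sigma$, for a small constant $c_1\le\frac12$. Since $\xi^{1/\nu}\le w_\sigma\le u^{1/d_s}$, we have $c\xi^{1/\nu}\le w_\star\le\sigma'$.

Fix a tensor grid of $p$ interpolation nodes in the interior of the unit cube, and rescale it to each cell. Let $I_wg_j$ be the resulting cellwise interpolant at width $w$.

To *probe* a node $(s,a)$, the learner plays $a$ once, when the state lies in the same block within distance $c\xi^{1/\alpha}$ of $s$. Here $\alpha=\min\{\nu,1\}/2$. Functions in the RKHS ball are uniformly $\alpha$-Hölder. So for small $c$, the interpolant $\hat I_wg_j$ built from probes satisfies

$$|\hat I_wg_j-I_wg_j|\le\xi/32.\tag{1}$$

Each block $S$ goes through three steps.

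1. **Scout.** Before the first run, draw $n=\lceil C_1/\varepsilon\rceil$ independent uniform states in $S$, for a large constant $C_1$. For each scout $s$, probe all nodes of the columns above $s$ with widths in $[w_\star,\sigma']$. Let $\hat\omega(s)$ be the largest dyadic $w$ in this range such that
$$\max_j\sup_a|\hat I_{w'}g_j-\hat I_{w_\star}g_j|(s,a)\le\xi/8\quad\text{for all dyadic }w'\in[w_\star,w].\tag{2}$$
2. **Survey.** Let $w(S)$ be the least value of $\hat\omega$ among the scouts. Probe all columns of width $w(S)$ above $S$, and call them *current*.
3. **Refine.** In a current column of width $w$, an action is *allowed* if $\min_j\hat I_wg_j\ge\xi/2$. If an allowed action aborts, or a visited state has no allowed action, replace the column by its $2^{d_s}$ children and probe them.

No node is probed twice. A block is *pending* while it has an outstanding probe.

At stage 0, and at every stage if $u\le\xi^{d_s/\nu}$, we use *direct mode* instead. Nothing is then pending, and the allowed actions are those admitted by the cells of width $w_{\min}\asymp\xi^{1/\nu}$, specified in Appendix B. At unconstrained stages every action is allowed.

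### 3.3 Overall Algorithm

Estimate $f_h$ by averaging the observed outputs within cubes of side $\ell\asymp T^{-1/(2d)}$. If the cube containing $z$ has $k$ observations, set

$$b_h(z)=\min\big\{1,\ C\sigma^{-1}\big(\ell^\alpha+\sqrt{\log T/k}\big)\big\},$$

with $b_h=1$ when $k=0$. Let $\hat P_h$ be the transition kernel with the estimated mean.

Before each run, set $\tilde V_H=\mathcal J$ and work backwards. Put $\tilde V_h(s)=1$ if $s$ lies in a pending block or has no allowed action. Otherwise put

$$\tilde V_h(s)=\max_{a\text{ allowed}}\min\big\{1,\ (\hat P_h\tilde V_{h+1})(s,a)+b_h(s,a)\big\}.\tag{3}$$

The run follows the maximising actions until it is *interrupted*, meaning that it aborts, enters a pending block, or finds no allowed action. On entering a pending block, it performs an outstanding probe if the state permits. All other remaining decisions of an interrupted run use the survival rule. If a maximum in (3) is not attained, a $1/T$-maximiser changes the total regret by only $O(1)$.

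## 4 Theoretical Analysis

### 4.1 Abort Counts for Survival

**Theorem 1 (Cost of surviving).** *Let $\xi\le\xi_0$. Under the regularity assumptions and Assumption 1, the survival rule satisfies*

$$A_T\le C\xi^{-\theta}\log^2(1/\xi)$$

*for every $T$ and every sequence of states. Conversely, for every learner and every $T$, some instance in $\mathcal P(\xi,1)$ that satisfies Assumption 2 has*

$$\mathbb EA_T\ge c\min\{T,\xi^{-\theta}\}.$$

The idea is that at most $Cw^{2\nu}/\xi^2$ columns of width $w$ can be poorly approximated by polynomials. Searching one of them costs about $w^{-d_a}$ aborts. The worst width therefore costs

$$\max_{\xi^{1/\nu}\le w\le1}w^{-d_a}\min\{w^{-d_s},\,w^{2\nu}/\xi^2\}=\xi^{-\theta}.$$

We always have $\theta<d/\nu$, and $\theta\le\max\{2,d_a/\nu\}$ for every state dimension. The upper bound uses nothing about the transitions, so it also covers deterministic stages.

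### 4.2 Abort Counts for Optimisation

**Theorem 2 (Cost of optimising).** *Let $H\ge\lceil d_s/d_a\rceil+1$, $\xi\le\xi_0$, $0<\varepsilon\le\varepsilon_0$, $0<\sigma\le1$ and $T\ge(\xi\sigma\varepsilon)^{-C}$. Then*

$$c\Psi\le\mathsf A_T(\xi,\sigma,\varepsilon)\le C\Psi\log^2(1/\xi),$$

*where*

$$\Psi=\min\Big\{\xi^{-d/\nu},\ \ \xi^{-d_a/\nu}+\underbrace{\max_{\rho\in\{\sigma,1\}}\rho^{d_s}w_\rho^{-d}}_{\text{harvesting}}+\underbrace{u^{-1}w_\sigma^{-d_a}}_{\text{detection}}\Big\}.$$

*The learner of Section 3.3 attains the upper bound.*

At noise level $\rho$, the norm budget can pay for enough feasible islands of width $w_\rho$ to be worth $\varepsilon$. *Harvesting* is the cost of locating a constant fraction of them in a known noise-sized region. *Detection* is the cost of checking whether any region to which the process can be steered contains such islands. The term $\xi^{-d_a/\nu}$ pays for the first stage.

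**Corollary 3 (Noise thresholds).** *In Theorem 2, fix $\varepsilon$ and let $\sigma=\xi^\beta$ with $\beta\ge0$. Both $\mathsf A_T$ and $\mathsf A_T^{\rm int}$ lie between $c\xi^{-\theta(\beta)}$ and $C_\varepsilon\xi^{-\theta(\beta)}\log^2(1/\xi)$, where*

$$\theta(\beta)=\max\Big\{\theta,\ \frac{2d_a+d_s(2\nu+d)\min\{\beta,1/\nu\}}{D}\Big\}.$$

For $d_a\le2\nu$ this gives three regimes. The last column uses the kernel and dimensions of the droplet benchmark in Anonymous (2026).

| Noise level | Exponent | $\nu=\frac52,\ d_s=3,\ d_a=2$ |
|---|---|---|
| $\beta\le\frac2{2\nu+d}$ | $\frac{2d}{D}$, as for survival | $\frac54$ |
| $\frac2{2\nu+d}\le\beta\le\frac1\nu$ | $\frac{2d_a+d_s(2\nu+d)\beta}{D}$ | $\frac12+\frac{15}4\beta$ |
| $\beta\ge\frac1\nu$ | $\frac d\nu$ | $2$ |

**Comparison with FI-O-VI.** FI-O-VI is designed so that, eventually, it excludes no action of margin $\xi$. Theorem 2 puts a price on this goal: a learner whose worst-case $\mathbb ER_T^\xi$ is $o(T)$ needs $c\xi^{-d/\nu}$ aborts for large $T$. When $\sigma$ is polynomially larger than $\xi^{1/\nu}$, accepting any fixed loss per run saves a polynomial factor. When $\sigma\le\xi^{1/\nu}$, accepting a small fixed loss saves at most logarithms.

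## 5 Conclusion

Under Matérn stopping constraints, survival is polynomially cheaper than learning the constraints uniformly. Process noise determines how much of this saving remains for a learner that must also optimise.

**Limitations and Future Work.** The bounds differ by $\log^2(1/\xi)$, and we do not track constants in the dimensions or the horizon. Under Assumption 2 the bounds match for fixed $\varepsilon$, but we have not determined the dependence on $\varepsilon$ for that subclass. The worst case ranges over noise levels in $[\sigma,1]$, and requiring all of them to equal $\sigma$ may make the problem easier. We assume that (3) can be solved, and we report no experiments.

## A Related Work

**Constrained and Noise-Free Bayesian Optimisation.** Iwazaki et al. (2023) bound failures, and Xu et al. (2023) bound cumulative violations, in single-stage problems. For $\nu>1/2$, Iwazaki (2025) shows that among any $n$ noise-free queries, one has posterior standard deviation $\tilde O(n^{-\nu/d})$ when it is made. This gives the benchmark $\xi^{-d/\nu}$ for optimistic methods. Our lower bounds use hidden bumps, as in Bull (2011) and Scarlett et al. (2017).

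**Kernel Reinforcement Learning.** Hu and Simchi-Levi (2026) combine Sobolev norm constraints with bounded state densities to obtain minimax regret below the kernel-bandit rate. This is the closest precedent for sharing a norm budget across states. Their result concerns regret as a function of the number of episodes. Our Theorem 1 counts aborts and needs no density assumption for its upper bound, and Theorem 2 resolves the dependence on the noise level. The total-variation bonus and its analysis follow Anonymous (2026); see also Kakade et al. (2020). Giving pending blocks the maximal value is the R-max idea of Brafman and Tennenholtz (2002).

**Online Learning and Approximation.** Trading false acceptances against false rejections under one-sided feedback is the apple-tasting problem of Helmbold et al. (2000). The basis exchange in Section 3.1 is the barycentric-spanner argument of Awerbuch and Kleinberg (2008). Counting poorly approximated cubes by their Sobolev energy goes back to Birman and Solomyak (1967).

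## B Preliminaries

**Sobolev Facts.** The RKHS consists of the restrictions of $H^{\nu+d/2}(\mathbb R^d)$, with equivalent norm (Wendland, 2005, Chapter 10). Let $|g|_Q$ be the Sobolev–Slobodeckij seminorm of order $\nu+d/2$ on a cube $Q$ of side $w$. Its square is an integral over $Q$ or $Q\times Q$, so it is superadditive over disjoint cubes. The Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding and scaling give a polynomial $P$ of degree less than $\nu+d/2$ with

$$\sup_Q|g-P|\le Cw^\nu|g|_Q.\tag{4}$$

**Lemma 1.** *Each column $X$, of width $w$, can be assigned a number $e(X)$ such that:*

*(a) on each cell of $X$, each $g_j$ is within $e(X)$ of some $\langle \mathbf c_j,\varphi\rangle$ with $w^{D/2}\max\{1,\|\mathbf c_j\|_\infty\}\le e(X)$;*

*(b) $e(X')\le e(X)$ whenever $X'\subset X$;*

*(c) the sum of $e(X)^2$ over columns of width $w$ is at most $Cw^{2\nu}$.*

*Proof.* Let $\mathcal E(X)$ be the sum of $|g_j|_Q^2$ over all $j$ and all cells $Q$ of $X$. Set

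$$e(X)=C'\big(w^\nu\mathcal E(X)^{1/2}+w^{D/2}\big).$$

The polynomials in (4) are bounded by $C$ on their cells, so their rescaled coefficients are bounded. This gives (a) for large $C'$. Superadditivity gives (b), and together with $w^{-d_s}w^D=w^{2\nu}$ it gives (c). ∎

Let $\Lambda$ be the Lebesgue constant of the interpolation nodes. Fix $c_0$ with $3(2p+1)c_0\le1$ and $(1+\Lambda)c_0\le1/32$. Call a column *smooth* if $e(X)\le c_0\xi$, and *rough* otherwise. Subcolumns of a smooth column are smooth, and

$$|I_wg_j-g_j|\le\xi/32\quad\text{on a smooth column of width }w.\tag{5}$$

By (c), the number of rough columns of width $w$ satisfies

$$N(w)\le\min\{w^{-d_s},\,Cw^{2\nu}/\xi^2\}.\tag{6}$$

In particular, $N(w)=0$ for $w\le w_{\min}$, where $w_{\min}\asymp\xi^{1/\nu}$ is a known dyadic width. Summing over the remaining $O(\log(1/\xi))$ widths gives

$$\sum_wN(w)w^{-d_a}\le C\xi^{-\theta}\log(1/\xi).\tag{7}$$

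**Reflected Gaussians.** The density of $\Pi(x+\zeta_h)$ satisfies

$$p_h(s\mid x)\asymp\sigma_h^{-d_s}\exp\big(-|s-\Pi x|^2/(2\sigma_h^2)\big).\tag{8}$$

Indeed, in each coordinate the preimages of $s$ form two progressions of step 2. The nearest is at distance $|s-\Pi x|$ from $x$, and its term dominates the sum up to a constant because $\sigma_h\le1$.

A block has diameter at most $C\sigma_h$. Applying $|a+b|^2\le2|a|^2+2|b|^2$ in (8) therefore gives

$$\sum_{\text{blocks }S}\operatorname{vol}(S)\sup_Sp_h(\cdot\mid x)\le C,\qquad \inf_Sp_h(\cdot\mid x)\ge c\Big(\int_Sp_h(s\mid x)\,ds\Big)^2.\tag{9}$$

The total-variation distance between $p_h(\cdot\mid x)$ and $p_h(\cdot\mid x')$ is at most $|x-x'|/\sigma$, since this holds before folding.

**Islands.** Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals 1 on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. An *island* of width $w$ centred at $z$ is the function $2\xi\phi((\cdot-z)/w)$. A query *hits* it if the query lies in its support.

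For $w\le1$, a sum $G$ of $N$ islands with distinct centres in a translate of $w\mathbb Z^d$ satisfies

$$\|G\|^2\le CN\xi^2w^{-2\nu}.\tag{10}$$

At $w=1$ this follows from bounded overlap in a Sobolev norm of higher integer order. Rescaling multiplies the squared $H^{\nu+d/2}$ norm by at most $w^{-2\nu}$.

The action coordinate of an island's centre will always be a *slot*. Slots are the points $a\in2w\mathbb Z^{d_a}$ for which $a+(-w,w)^{d_a}$ lies in $\mathcal A\cap\{a^{(1)}\ge0\}$. For small $w$ there are $L\asymp w^{-d_a}$ slots, and islands in different slots have disjoint supports.

## C Proofs

### C.1 Proof of the Survival Bounds

**Lemma 2.** *A cell of width $w$ is updated at most $C\log(2/w)$ times. If its column is smooth, it always admits each of its points of margin at least $\xi$.*

*Proof.* Write $e=e(X)\le C$ for its column $X$. By Lemma 1(a), every label, initial or observed, is within $e$ of $\langle \mathbf c_j,v_k\rangle$. At a point that is not new, it follows that

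$$|\hat g_j-g_j|\le(2p+1)e.$$

An exchange multiplies $|\det(v_1,\dots,v_p)|$ by $|\lambda_k|>2$. This determinant starts at $w^{pD/2}$ and never exceeds $p^{p/2}$. So there are $O(\log(2/w))$ exchanges.

An abort at an admitted point that is not new implies $\tau\le\hat g_j<(2p+1)e$ for some $j$. Hence $\tau\le2(2p+1)e$ at all times, and there are $O(\log(2/w))$ doublings.

Every point of margin at least $3(2p+1)e$ is thus admitted. In a smooth column this quantity is at most $\xi$. ∎

*Proof of Theorem 1.* **Upper bound.** By Assumption 1 and Lemma 2, a cell of width $w/2$ is used only if it lies in a rough column of width $w$. Each such column contains $2^dw^{-d_a}$ of these cells. Add the single cell of width 1, and apply (7) and Lemma 2.

**Lower bound.** Take $\mathcal J=1$, $f_h=0$ and $\sigma_h=1$ for all $h$. Assumption 1 then implies Assumption 2. There will be one constraint, equal to $-\xi$ plus a sum of islands, so a run survives only if it hits an island. We give two random constructions.

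First, put the constraint at stage 0. Use one island of width $w=C\xi^{1/\nu}$ above $s_0$, in a uniformly random slot. For large $C$ and small $\xi$, (10) gives the norm bound. Until the first hit, the queries agree with those made when there is no island. Run $t$ therefore survives with probability at most $t/L$. This gives $\mathbb EA_T\ge c\min\{T,\xi^{-d_a/\nu}\}$.

Second, put the constraint at the last stage. Take a dyadic $w\asymp\xi^{2/D}$, large enough that (10) permits $w^{-d_s}$ islands. Put one above the centre of each state cube of side $w$, with independent uniform slots. Assumption 1 holds, and the states $s^1,s^2,\dots$ at this stage are independent with bounded density.

Fix one island, and condition on all noise, the learner's randomness and the other islands. Compare with the experiment in which this island is removed. This shows that it has been hit by the end of run $t$ with probability at most $k/L$, where $k$ counts the states among $s^1,\dots,s^t$ in the projection of its support.

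At most $2^{d_s}$ of these projections contain $s^t$. In expectation, at most $Ctw^{d_s}$ earlier states lie within sup-distance $2w$ of $s^t$. Hence

$$\Pr(\text{run }t\text{ survives})\le C(1+tw^{d_s})/L\le\tfrac12\quad\text{for }t\le cw^{-d}.$$

So $\mathbb EA_T\ge c\min\{T,\xi^{-2d/D}\}$. In each construction, some instance is at least as bad as the average. ∎

### C.2 Proof of the Upper Bound in Theorem 2

**Lemma 3.** *The learner of Section 3.3 has $\mathbb EA_T\le C\Psi\log^2(1/\xi)$.*

*Proof.* If $u\le\xi^{d_s/\nu}$, the detection term is at least $\xi^{-d/\nu}$, so $\Psi=\xi^{-d/\nu}$. Direct mode uses $O(\xi^{-d/\nu})$ cells and always has an allowed action. Lemma 2 gives the claim.

Now let $u>\xi^{d_s/\nu}$. Each term of the sum in $\Psi$ is then at most $\xi^{-d/\nu}$, so $\Psi$ is comparable to that sum. In particular, $\xi^{-\theta}\le C\Psi$.

Stage 0 uses one column and costs $O(\xi^{-d_a/\nu}\log(1/\xi))$ aborts. Theorem 1 bounds the aborts of the survival rule. Each probe and each refinement accounts for at most one abort, so it remains to count these.

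*Scouting.* There are $O(\sigma^{-d_s}/\varepsilon)$ scouts, each needing $O(w_\star^{-d_a})$ probes. This is the detection term.

*Surveying.* If $w(S)=\sigma'$, the scouts have already made the required probes. If a scout lies under a smooth column of width $w\in[w_\star,\sigma']$, then (1) and (5) imply (2). So $w(S)=w/2$ requires a scout under a rough column of width $w$. If $N_S(w)$ such columns lie above $S$, then

$$\Pr\big(w(S)=w/2\big)\le\min\{1,\ nN_S(w)(w/\sigma')^{d_s}\}.$$

That survey uses $O((\sigma'/w)^{d_s}w^{-d_a})$ probes. Summing over blocks and using (6), the expected total is at most

$$C\sum_{w_\star<w\le1}\min\Big\{w^{-d},\ \frac{w^{2\nu-d_a}}{\varepsilon\xi^2}\Big\}.$$

The two powers cross at $w=w_1$. On $[w_\star,1]$, their minimum is therefore largest at $w_1$ or at $w_\star$. Its values there are $w_1^{-d}$ and $O(\sigma^{d_s}w_\sigma^{-d})$. The sum has $O(\log(1/\xi))$ terms, each at most a constant times the harvesting term.

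*Refining.* In a smooth current column, $|\hat I_wg_j-g_j|\le\xi/16$. Every allowed action is then feasible, and Assumption 1 supplies an allowed action at every state. So only rough columns are refined, each at most once and with $O(w^{-d_a})$ probes. Now apply (7). ∎

**Lemma 4.** *There are sets $E_h\subset\mathcal S$, depending only on the instance and the scouts, with two properties.*

*(a) At a state outside $E_h$ that is not in a pending block, every action of margin at least $\xi$ is allowed.*

*(b) Every fixed policy $\pi$ of margin at least $\xi$ satisfies $\mathbb E\sum_h\Pr^\pi(s_h\in E_h)\le\varepsilon/2$, where the expectation is over the scouts.*

*Proof.* In direct mode and at unconstrained stages, take $E_h=\emptyset$ and use Lemma 2.

Otherwise define $\omega(s)$ as in (2), but with exact interpolants and tolerance $\xi/4$. This is a deterministic function of $s$. By (1), $\hat\omega\le\omega$ at every scout. Put $s\in E_h$ if either

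- its column of width $w_\star$ is rough, or
- $\omega(s)$ is strictly smaller than $\omega$ at every scout of its block.

Let $s\notin E_h$ lie in block $S$, and let $w$ be the width of its current column. Then $w\le w(S)\le\omega(s)$. If $w\ge w_\star$, comparison with $I_{w_\star}g_j$ gives

$$|\hat I_wg_j-g_j|(s,a)\le\frac\xi{32}+\frac\xi4+\frac\xi{32}<\frac\xi2.$$

If $w<w_\star$, the column is smooth and the error is at most $\xi/16$. This proves (a).

For (b), the density of $s_h$ under $\pi$ is a mixture of densities of the form (8). By (6), states of the first kind have volume at most $Cw_\star^D/\xi^2\le Cc_1^Du$. They therefore have probability at most $Cc_1^D\varepsilon$.

By exchangeability, a uniform point of a block is of the second kind with probability at most $1/(n+1)$. The first inequality in (9) then bounds the expected probability of these states by $C/n$. Choose $c_1$ small and $C_1$ large. ∎

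*Proof of the upper bound in Theorem 2.* By Lemma 3, it remains to prove $\mathbb ER_T^\xi\le\varepsilon T$.

**Transition estimates.** Whether a transition is observed is decided before its noise is drawn. Gaussian tail bounds, Hölder continuity and a union bound over cubes and sample counts thus show the following. With probability at least $1-1/T$, in every run, $b_h$ bounds the total-variation error of $\hat P_h$ everywhere. Runs that start with this property violated contribute $O(1)$ to the expected regret.

Summing within cubes, the bonuses of all observed transitions total at most

$$C\sigma^{-1}\big(T\ell^\alpha+\sqrt{T\ell^{-d}\log T}+\ell^{-d}\big)\le C\sigma^{-1}T^{1-c}.\tag{11}$$

**Optimism.** Fix a policy $\pi$ of margin at least $\xi$, with value $v^\pi$. Let $U_h$ be its value function when the reward is set to zero upon any visit to one of the sets $E_h$. We claim $\tilde V_h\ge U_h$, by backward induction.

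This is immediate when $s\in E_h$ or $\tilde V_h(s)=1$. Otherwise $\pi_h(s)$ is allowed by Lemma 4(a), and the bonus covers the transition error. Thus

$$\tilde V_0(s_0)\ge v^\pi-\sum_h\Pr\nolimits^\pi(s_h\in E_h).\tag{12}$$

**Telescoping.** At each stage before an interruption,

$$\tilde V_h(s_h)\le2b_h(s_h,a_h)+\mathbb E[\tilde V_{h+1}(s_{h+1})\mid\text{past}].$$

At an interruption $\tilde V_h\le1$, and at completion $\tilde V_H$ is the reward. Combining this with (11), (12) and Lemma 4(b), and taking the supremum over $\pi$, gives

$$\mathbb ER_T^\xi\le\frac{\varepsilon T}2+C\sigma^{-1}T^{1-c}+\mathbb E[\text{number of interrupted runs}].\tag{13}$$

**Interruptions.** By Lemma 3 and its proof, aborts and refinements account for at most $\xi^{-C}$ interruptions in expectation.

For the others, condition on the past just before $s_h^t$ is generated. Let $q_{t,h}$ be the probability that the run, not yet interrupted, enters a pending block at this stage. Each pending block contains a set of volume at least $v=c\min\{\sigma,\xi^{1/\alpha}\}^{d_s}$ on which a probe is performed. By the second inequality in (9), and Cauchy–Schwarz over the blocks, a probe is performed with probability at least $cv\sigma^{d_s}q_{t,h}^2$.

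All probed cells have width at least $c\xi^{1/\nu}$, so there are at most $C\xi^{-d/\nu}$ probes. Another application of Cauchy–Schwarz gives

$$\mathbb E\sum_{t,h}q_{t,h}\le C\Big(\frac{T\xi^{-d/\nu}}{v\sigma^{d_s}}\Big)^{1/2}.$$

The last two terms of (13) therefore total at most $(\xi\sigma)^{-C}T^{1-c}$. This is at most $\varepsilon T/2$ for the budgets in the theorem, after enlarging the exponent there. ∎

### C.3 Proof of the Lower Bound in Theorem 2

Both constructions below have a single constraint, at the last stage. Fix smooth functions $\chi_1,\chi_2:\mathbb R\to[0,1]$ such that

- $\chi_1=0$ below $-0.4$ and $\chi_1=1$ above $-0.3$;
- $\chi_2=0$ below $-0.2$ and $\chi_2=1$ above $-0.1$.

Set

$$g=\xi\big(1-2\chi_1(a^{(1)})\big)+\text{islands},\qquad f_{H-1}=\big(1-\chi_2(a^{(1)})\big)x_0+\chi_2(a^{(1)})\,x_1(s).$$

The *safe* actions, with $a^{(1)}\le-0.4$, have margin $\xi$, so Assumption 1 holds. A feasible action has mean output $x_1(s)$ if it hits an island, and $x_0$ otherwise. Playing an island's slot gives margin at least $\xi$ at all states within sup-distance $w/2$ of its centre.

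Let $W(x)$ be the expected terminal reward from mean output $x$, and put $W_0=W(x_0)$. The constant $\mu\in(0,\frac12]$ is chosen small enough for the transitions below to meet the norm bound. Fix a learner that satisfies the regret requirement of Definition 1.

**Lemma 5 (Harvesting).** *Under the conditions of Theorem 2, let $\rho\in[\sigma,1]$ satisfy $\varepsilon\rho^{d_s}\ge\xi^{d_s/\nu}$. Then $\mathsf A_T\ge c\rho^{d_s}w_\rho^{-d}$.*

*Proof.* Before the last stage take $f_h=0$ and $\sigma_h=\rho$. At the last stage take noise level 1, $x_0=0$, $x_1=\mu e_1$ and $\mathcal J(s)=(1+\sin\pi s^{(1)})/2$. Folding preserves this sine, so

$$W(x_1)-W_0=\tfrac12e^{-\pi^2/2}\sin\pi\mu>0.$$

Put

$$w=C_2w_\rho,\qquad q=(w/\rho)^{d_s},\qquad N=\lceil C_3\varepsilon/q\rceil.$$

We choose $C_3$ large, then $C_2$ large, and then $\varepsilon_0$ and $\xi_0$ small. The hypothesis gives $\xi^{1/\nu}\le w_\rho\le\varepsilon^{1/d_s}\rho$. Hence

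$$N\xi^2w^{-2\nu}\le C_3C_2^{-D}+C_2^{-2\nu},$$

so (10) permits $N$ islands. Also, $[-\rho/2,\rho/2]^{d_s}$ contains $K\asymp1/q$ disjoint lattice cubes of side $2w$, and $K\ge N$.

Form $N$ groups of $\lfloor K/N\rfloor$ cubes. In each group, independently place one island uniformly among the $k=\lfloor K/N\rfloor L\ge8$ *candidates*, which are the pairs of a cube centre and a slot. Different candidates have disjoint supports. Expectations below include this random choice.

By (8), $v_\xi\ge W_0+cNq$. The choice of $C_3$ therefore forces an expected total reward of at least $T(W_0+cNq/2)$.

Let $F$ be the number of islands ever hit. Each island has at most one first hit, and each later run hits it with conditional probability at most $Cq$. So the expected total reward is at most $TW_0+(1+CqT)\mathbb EF$. Since $T\ge1/q$, we obtain $\mathbb EF\ge cN$.

In one group, let $Y$ count the distinct candidates tried, up to and including the first hit. Until that hit, the island is uniform among the untried candidates. Each of the first $k/2$ tries thus succeeds with conditional probability at most $2/k$, and

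$$\Pr(\text{hit})\le\frac2k\mathbb EY+\Pr(Y>k/2)\le\frac4k\mathbb EY.$$

Every unsuccessful try aborts. The group therefore causes at least $(k/4-1)\Pr(\text{hit})\ge(k/8)\Pr(\text{hit})$ expected aborts. Summing over groups,

$$\mathbb EA_T\ge\frac k8\,\mathbb EF\ge cKL\ge c\rho^{d_s}w_\rho^{-d}.\qquad∎$$

**Lemma 6 (Detection).** *There are constants $C_4$ and $\bar\sigma$ with the following property. Under the conditions of Theorem 2, let $\sigma\le\bar\sigma$ and*

$$C_4\max\{u^{1/d_s},\xi^{1/\nu}\}\le r\le C_4\max\{\sigma,\xi^{1/\nu}\}.$$

*Then*

$$\mathsf A_T\ge c\,r^{-d_s}(r^{d_s}\xi^2)^{-d_a/D}.$$

*If $r\ge C_4\sigma$, the same bound holds for $\mathsf A_T^{\rm int}$.*

*Proof.* All noise levels equal $\sigma$.

**Steering.** For $h<H-1$, let $f_h(s,a)$ be $\mu$ times the first $d_s$ coordinates of $(a,s)$. Put $k=\lceil d_s/d_a\rceil\le H-1$. Without noise, $s_{H-1}$ consists of the first $d_s$ coordinates of $(\mu a_{H-2},\mu^2a_{H-3},\dots)$. So a fixed action sequence reaches any chosen $s^\star\in\mu^k\mathcal S$.

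With noise, the same sequence puts the mean output of stage $H-2$ within $C\sigma$ of $s^\star$ with probability at least $c$. By (8),

$$\Pr\big(\|s_{H-1}-s^\star\|_\infty\le\tfrac12\min\{r,\sigma\}\big)\ge cq,\qquad q:=\min\{1,r/\sigma\}^{d_s}.\tag{14}$$

**Hidden region.** Draw $s^\star$ uniformly from $\mu^k\mathcal S$, and let $U$ be the cube of side $r$ centred there. It lies in $\mathcal S$ for small $\bar\sigma$ and $\xi_0$.

Choose $w\asymp(r^{d_s}\xi^2)^{1/D}$ with $r/w$ an integer, and large enough that (10) permits $(r/w)^{d_s}$ islands. This is possible for large $C_4$, because $r\ge C_4\xi^{1/\nu}$. Tile $U$ by cubes of side $w$, and put an island above each centre in an independent uniform slot. Every state in $U$ now has an island action of margin at least $\xi$.

**Rewards.** Let $\mathcal J(s)=\mathbb 1\{\|s\|_\infty\le\sigma\}$. By (8), for $x\in\mathcal S$,

$$ce^{-|x|^2/\sigma^2}\le W(x)\le Ce^{-|x|^2/(4\sigma^2)}.$$

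Take $x_1(s)=\mu(s-s^\star)$ and $x_0=C_5\sigma e_1$. For a large $C_5$, a suitable $C_6$ and small $\bar\sigma$,

- $W(x_1(s))\ge W_0+c$ when $\|s-s^\star\|_\infty\le\sigma$;
- $W(x_1(s))\le W_0$ when $\|s-s^\star\|_\infty\ge C_6\sigma$.

The first property and (14) give $v_\xi\ge W_0+cq$. Since $q\ge\min\{1,C_4^{d_s}\varepsilon\}$, taking $C_4$ large and $\varepsilon_0$ small forces an expected total reward of at least $T(W_0+cq/2)$.

Take also $C_4\ge2C_6$. If $r\ge C_4\sigma$, the second property makes a safe action optimal outside $U$. Inside $U$, both possible mean outputs are available with margin at least $\xi$. Assumption 2 then holds.

**Indistinguishability.** Let $\mathcal H$ be the event that some island is ever hit. By (8), each run hits an island with conditional probability at most $Cq$. The expected total reward is therefore at most $TW_0+(1+CqT)\Pr(\mathcal H)$. Since $T\ge1/q$, we get $\Pr(\mathcal H)\ge c$.

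Compare with the null instance, which has no islands and $s^\star=0$, and which satisfies Assumptions 1 and 2. Use the same noise and learner randomness in both experiments. They agree until the first hit, because the constraint values agree and every transition that depends on $s^\star$ is censored.

A fixed query hits the random islands with probability at most $Cr^{d_s}/L$. It can do so only if $a^{(1)}\ge0$, and on the null instance every such query aborts. Therefore

$$c\le\Pr(\mathcal H)\le Cr^{d_s}w^{d_a}\,\mathbb E_{\rm null}A_T.\qquad∎$$

*Proof of the lower bound in Theorem 2.* Theorem 1 gives $\mathsf A_T\ge c\xi^{-d_a/\nu}$.

Suppose $\sigma\le\bar\sigma$, and apply Lemma 6 with the smallest permitted $r$. If $u\le\xi^{d_s/\nu}$, this gives $c\xi^{-d/\nu}$. Otherwise it gives the detection term, and Lemma 5 with $\rho=\sigma$ and $\rho=1$ gives the harvesting term.

Suppose $\sigma>\bar\sigma$, so that $u\asymp\varepsilon$ and $w_\sigma\asymp w_1$. If $\varepsilon\ge\xi^{d_s/\nu}$, Lemma 5 gives $cw_1^{-d}$. This also dominates the detection term up to a constant, because $w_1^{d_s}\le\varepsilon$. If $\varepsilon<\xi^{d_s/\nu}$, the learner also meets the weaker accuracy requirement $\xi^{d_s/\nu}$, which is at most $\varepsilon_0$ for small $\xi_0$. Lemma 5 at that accuracy, with $\rho=1$, gives $c\xi^{-d/\nu}$. ∎

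*Proof of Corollary 3.* Clearly $\mathsf A_T^{\rm int}\le\mathsf A_T$. For $\beta\ge1/\nu$, the upper bound follows from $\Psi\le\xi^{-d/\nu}$.

For $\beta<1/\nu$, note that $\rho^{d_s}w_\rho^{-d}$ is a power of $\rho$. On $[\xi^{1/\nu},1]$ it is bounded by its endpoint values, and hence by $C_\varepsilon\xi^{-\theta}$. The detection term equals $C_\varepsilon\xi^{-(2d_a+d_s(2\nu+d)\beta)/D}$. This proves the upper bound.

Theorem 1 gives $\mathsf A_T^{\rm int}\ge c\xi^{-\theta}$. If $\sigma\le\bar\sigma$, Lemma 6 with $r=C_4\max\{\sigma,\xi^{1/\nu}\}$ gives the second exponent in $\theta(\beta)$. If $\sigma>\bar\sigma$, the power of $1/\xi$ with that exponent is $O(\xi^{-2d_a/D})$, which is already $O(\xi^{-\theta})$. ∎
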